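# Disjoint paths beyond the integrality gap in graphs of fixed pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow relaxation of the maximum edge-disjoint paths problem has integrality gap Ω(p) in graphs of pathwidth p, even planar ones. We show that polynomial-time algorithms can do much better when p is fixed. For every fixed p, the maximum edge-disjoint paths and maximum integer multiflow problems have an O(log h)-approximation algorithm in K_h-minor-free graphs whose blocks have pathwidth at most p. No capacity is exceeded, and the constant in the ratio is absolute; the degree of the polynomial running time depends on p. The ratio is thus O(log p) in general, and an absolute constant in the planar case. We also obtain an absolute constant for edge-disjoint paths in k-edge-outerplanar graphs with unit capacities, for every fixed k.

## 1 Introduction

We are given an undirected graph G = (V, E), positive integer capacities on its edges, and a list of *nets*, each a pair of distinct vertices. The *maximum integer multiflow problem* (MaxIMF) asks for as many paths as possible, each joining the two ends of a net, such that no edge is used more often than its capacity. The *maximum edge-disjoint paths problem* (MaxEDP) is the case of unit capacities. A net may be used several times. The version in which each net is used at most once is obtained by moving its ends to new leaves, and our algorithms cover it too.

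Garg, Vazirani and Yannakakis [15] gave a 2-approximation algorithm for MaxIMF in trees, and proved that the problem is APX-hard there. They also found a planar grid-like instance with p rows whose fractional optimum is Ω(p) and whose integer optimum is 1. Bentz [2] asked how far the positive result extends to graphs that resemble trees. He obtained the ratio 2(γ+1) for cyclomatic number γ, and the ratio 4k for MaxEDP in k-edge-outerplanar graphs.

For n-vertex graphs of treewidth p, Chekuri, Khanna and Shepherd [8] obtained the ratio O(p log p log n). Chekuri, Naves and Shepherd [9] obtained 2^{O(p)}, and Ene, Mnich, Pilipczuk and Risteski [14] obtained O(p³). The last is the best published ratio we know that depends on p alone, even for pathwidth p.

These ratios are measured against the fractional optimum, so the grid instance prevents any such analysis from going below Ω(p). The usual way around it is to allow two paths on each edge, which gives a constant ratio in planar graphs [18]. Without this relaxation, Chuzhoy, Kim and Nimavat [11] showed that planar MaxEDP is hard to approximate within 2^{Ω(√log n)}, unless NP ⊆ DTIME(n^{O(log n)}). Their result does not concern graphs of fixed width. It is therefore natural to ask whether the ratio must grow linearly with the width when the width is fixed.

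Our main result (Theorem 3) is that it need not, for pathwidth. Fix p, and suppose that every block of G has pathwidth at most p. If G has no K_h minor, then MaxIMF can be approximated within O(log h) in polynomial time. This gives O(log p) without any assumption on minors, and a ratio independent of p in planar graphs. Trees, cacti and graphs of fixed cyclomatic number all have blocks of bounded pathwidth. Since trees are included, no approximation scheme exists unless P = NP. Our second result (Theorem 4) replaces the ratio 4k of [2] by an absolute constant, for unit capacities and fixed k.

The proof separates local from global traffic. A small set of vertices breaks the graph into parts that can be solved exactly. For the paths through this set, we prove a rounding theorem in which the pathwidth affects only an *additive* error. The running times are polynomials of very large degree, and we do not settle the case of bounded treewidth.

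Section 2 gives definitions. Section 3 derives an algorithm from a rounding property. Section 4 proves this property for fixed pathwidth, and Section 5 treats k-edge-outerplanar graphs.

## 2 Preliminary notations and definitions

### 2.1 Notations and classical results

Unless capacities are mentioned, graphs may have parallel edges and every edge has capacity 1. A *block* is a maximal connected subgraph without a cut vertex. A *linkage* is a family of edge-disjoint paths. A *flow* is a family of paths with nonnegative weights, and its *congestion* is the largest total weight on an edge. A *request* is a copy of a net. We write OPT for the integer optimum.

We use four known facts.

**(F1)** For fixed K, one can decide in polynomial time whether K given requests can be routed by a linkage, and find one [17].

**(F2)** Suppose that the 2q ends of q requests are distinct leaves, and can be joined to one vertex by paths with congestion at most c, where c ≥ 1. Then a linkage routing at least q/(36c) of the requests can be found in polynomial time ([7]; see [9, Propositions 3.3 and 3.4]).

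**(F3)** For h ≥ 3 there is α₀ = O(log h), with α₀ ≥ 1, as follows. For every pseudometric ℓ on at most h points, there is a random 1-Lipschitz real function φ such that E|φ(a) − φ(b)| ≥ ℓ(a,b)/α₀ for all a, b [6, 16].

**(F4)** Given disjoint vertex sets, let U_A be the inclusionwise minimal side of a minimum cut separating one of them, A, from the others. The sets U_A are pairwise disjoint (these are the isolating cuts of [13]). By Menger's theorem, the edges leaving U_A can be extended inside U_A to edge-disjoint paths ending in A.

### 2.2 New notions

Fix α ≥ 10. A *blend* consists of a linkage Q, each path of which has weight 9/10, together with a flow g of congestion at most 1/α. A blend thus has congestion at most 1.

Some leaves may be *coloured*. A path of Q may have one end at a coloured leaf, and a path of g has none. The *label* of an end is its colour if it is a coloured leaf, and is the vertex itself otherwise. The *type* of a path is the pair of labels of its ends. The *vector* x of a blend gives the total weight x_τ of each type τ.

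A real vector y is *routable* if some linkage has at least y_τ paths of each type τ. Subtracting a number from a vector means subtracting it from every coordinate.

A class of graphs has the *rounding property with factor α* if, for all t and ε > 0, there is β such that the following holds. Take a graph of the class, a set B of at most t vertices, and a set L of leaves outside B, coloured with at most t colours. Take a blend whose linkage joins L to B and whose flow has its ends in B. Then its vector x satisfies:

$$(1-\varepsilon)x-\varepsilon|L|-\beta \quad\text{is routable.}$$

A *strip of width w* is a graph with a path decomposition B₀, …, B_n whose bags have at most w vertices. In addition, each edge is assigned to its own *step* i, with both its ends in B_{i−1} ∩ B_i. By repeating bags, every graph of pathwidth less than w becomes such a strip. Its *end bags* are B₀ and B_n. In a blend *on a strip*, every end is a coloured leaf or lies in an end bag.

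A strip can be divided into substrips at chosen bags, called *junctions*; the end bags count as junctions. The vertices of the junctions are *hubs*. Cutting the paths of a blend at all hubs gives *segments*, which form a blend on each substrip.

A class of strips of width w is *tame* if, for every ε > 0, there is β such that (1−ε)x − β is routable for every blend without coloured leaves on a strip of the class.

## 3 The approximation algorithm

We start with two standard tools.

**Lemma 1.** *Consider weighted routes, divided into q families. Each route uses a subset of n₀ resources with given capacities. Suppose the loads exceed the capacities by e in total. Then one can find in polynomial time integer weights that respect the capacities, are at most the original weights rounded up, and lose at most e + n₀ + q in each family.*

*Proof.* Remove weight at most e to respect the capacities. Let each weight vary between its floor and its ceiling, keeping all loads and family totals fixed. A vertex of this polytope has at most n₀ + q fractional coordinates. Round them down. □

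**Lemma 2.** *For fixed treewidth and a fixed number of labels, a linkage realizing a given routable vector can be found in polynomial time.*

*Proof.* Add the uncoloured ends to all bags of a tree decomposition. At each node, list the vectors of all linkages in the subgraph below it, with the bag vertices and the colours as labels. These vectors have bounded dimension and entries at most |E|, so the list has polynomial size. Lists of edge-disjoint subgraphs are combined by addition. When a vertex is forgotten, the paths ending there are joined in pairs or discarded, in all possible numbers. A forgotten coloured leaf is replaced by its colour. □

**Theorem 1.** *Let a class of graphs have bounded treewidth and be closed under taking subgraphs and adding leaves. If it has the rounding property with factor α, then MaxEDP has a polynomial-time O(α)-approximation algorithm in the class. The constant in O(α) is absolute.*

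*Proof.* We may assume that G is connected. Take a rooted binary tree decomposition of fixed width r, and put b = 3(r+1). Let β be given by the rounding property for t = b and ε = 1/(288αb²). Let K be a large constant depending on b, α and β. By (F1) and enumeration, we can test whether a subgraph has optimum at least K, and solve it exactly otherwise. So assume OPT ≥ K.

*Step 1: choosing hubs.* This step resembles a protrusion decomposition [4]. Repeatedly mark a lowest node such that the undeleted vertices in its subtree induce an instance of optimum at least K, and delete those vertices. At most OPT/K nodes are marked. Add the root and close the marked set under lowest common ancestors. This gives m ≤ 4·OPT/K nodes. Let W be the union of their bags, and call its elements hubs.

Assign each edge to a node whose bag contains it, and then to the nearest marked ancestor of that node, possibly the node itself. This divides G into m edge-disjoint *pieces*. Two pieces share only hubs. The hubs of a piece lie in at most three bags, so there are at most b of them. A *resource* is a piece together with a pair of its hubs. There are at most mb² resources.

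Each component of G − W has optimum less than K, so we solve G − W exactly. The algorithm returns the better of this solution and the one built below. For the analysis, we may therefore assume that the optimum of G − W is less than OPT/4000.

*Step 2: selecting requests.* By linear programming, find a maximum fractional packing of walks that join the ends of a net and meet W. Its value F is at least 3·OPT/4, and each walk has weight at most 1.

We group the ends of these walks as in [9, Lemma 3.1]. Take a spanning forest rooted at W. At a deepest vertex whose subtree holds ends of total weight at least 1, collect ends and child subtrees until their weight reaches 1. Remove them and repeat. This gives edge-disjoint trees, called clusters, each of weight at most 2. A cluster of weight less than 1 contains a hub.

Each other cluster sends one unit of flow to W along the walks, with total congestion at most 1. By flow integrality, all clusters can be joined to hubs by edge-disjoint paths.

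Extend each walk at both ends, through its clusters, to their hubs. The congestion is now at most 5. Cutting the extended walk at hubs and removing cycles gives a route that uses resources. Let d be the resulting load on the resources.

We round the weights by the method of Beck and Fiala [1]. Keep fixed the total weight, the resource loads, and the weight of every cluster having more than four fractional ends. With f fractional variables, these are at most mb² + 1 + 2f/5 equations. We can thus make further variables integral until f ≤ 2(mb²+1). Round the remaining ones down.

We obtain a set I of requests whose routes have load at most d, with at most six ends in each cluster. For large K, we have |I| ≥ F − 2(mb²+1) ≥ OPT/2.

*Step 3: reaching the hubs.* Move the ends of I to new leaves and contract W to one vertex. The clusters join all ends to this vertex with congestion at most 12. By (F2), we route at least OPT/864 requests in the contracted graph. Fewer than OPT/4000 of these paths avoid the contracted vertex.

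Hence we get a set I′ of at least OPT/2000 requests, and a linkage Q joining each of their ends to a hub, with no inner hub. Colour each leaf by the hub that Q joins it to. An end that is itself a hub needs no path and is ignored below. Every other path of Q lies in one piece, together with its leaf.

Each end now has two hubs, given by Q and by its cluster. Join them by following Q backwards and then the cluster. These connections have congestion at most 13. Add them to the routes and remove cycles. Each request of I′ then has a route between its two Q-hubs. The load of these routes is at most a vector D which, in each piece, is the vector of a flow of congestion at most 18.

*Step 4: rounding in the pieces.* In a piece with n′ coloured leaves, blend Q with a flow of vector D/(18α). Apply the rounding property and Lemma 2. We obtain a linkage with at least D_τ/(36α) − εn′ − β paths for each pair τ of hubs. Over all pieces, the number of leaves that are no longer joined to the hub of their colour is at most

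$$2|I'|\,(1/10+\varepsilon+b\varepsilon)+mb\beta\le |I'|/2+mb\beta .$$

Give weight 1/(36α) to the route of every request that keeps both ends. The capacity of a resource is the number of paths just found for it. The total overload is at most b²(2ε|I′| + mβ). Lemma 1 therefore routes at least

$$\frac{|I'|}{144\alpha}-3mb^2(\beta+1)$$

requests on edge-disjoint paths. Since m ≤ 4·OPT/K, this is Ω(OPT/α) for large K. □

## 4 Graphs with a fixed pathwidth

In this section all graphs are K_h-minor-free, with h ≥ 3, and α = 10α₀, where α₀ is given by (F3). For strips of width w ≥ 2, we put P = w(2w−1), which bounds the number of pairs of vertices in two bags. There are at most t colours, and 0 < ε < 1/3.

### 4.1 Combining linkages

The first lemma is in the spirit of the rerouting lemma of Conforti, Hassin and Ravi [12].

**Lemma 3.** *Let X be a linkage without coloured ends, and let Y be a linkage of y paths. There is a linkage consisting of paths with the same ends as those of Y, and of all but at most 2y paths of each type of X.*

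*Proof.* Let R₁, R₂, … be the paths of one type, and let a be one of their common ends. Label the edges of R_i by i and all other edges by 0. Replace Y by edge-disjoint trails with the same ends, inside the union of Y and the R_i. Choose them to minimize the total number of maximal runs of equal labels.

On each R_i that shares an edge with these trails, mark the shared edge closest to a. Suppose more than 2y edges are marked. Then one trail contains three marked edges, say on R₁, R₂, R₃ in this order. Leave the trail at the first, follow R₁ to a, and return along R₃ to the third. The added edges were unused, and the number of runs decreases. This is a contradiction.

Discard the at most 2y marked paths and proceed to the next type. Each step uses only edges of the current trails and of the current type, so it avoids the paths kept earlier. Finally, shorten the trails to paths. □

**Lemma 4.** *Divide a strip of width w into m substrips. Let a blend have vector x, and let its segments in the i-th substrip have vector xⁱ. If (1−ε)xⁱ − e_i is routable there for each i, with e_i ≥ 0, then (1−ε)x − cΣ(e_i+1) is routable, where c = 2(2w+t)².*

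*Proof.* Apply Lemma 1. The resources are the types of the substrips, and the routes are the paths of the blend, scaled by 1−ε. The families are the types of the whole strip. □

**Lemma 5.** *Suppose (1−ε)x − e is routable for every blend without coloured leaves on a given strip. Let λ_τ be the edge-connectivity of the pair τ of vertices of its end bags, and put η = ε/(2αP). Then (1−2ε)x + ηλ − e is routable for every such blend.*

*Proof.* Scale the flow of the blend by 1−ε. For every pair τ, add λ_τ edge-disjoint paths of weight ε/(αP). The result is again a blend. □

### 4.2 Making the error sublinear

The error in Lemma 4 is linear in m. The next lemma, the only one that uses the excluded minor, makes it sublinear.

**Lemma 6.** *Let 𝒮 be a tame class of strips of width w. For all t and ε, δ > 0 there is β as follows. If a strip is divided into m members of 𝒮, and all coloured leaves lie in junctions, then (1−ε)x − δm − β is routable for every blend on it.*

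*Proof.* It suffices to prove this with 3ε in place of ε. By tameness and Lemma 4, there is a constant C ≥ 2w such that any k consecutive members have error at most Ck, with factor 1−ε. (Merging coloured leaves into colours multiplies the error of a member by at most 2w.) We take C large enough that each member contributes at most C to the error in Lemma 4. Put δ′ = δ/(4c).

We choose a large integer M, and then J ≥ 8wMC/δ. Starting from θ₀ = 1, we choose an integer N_j large compared with θ_j, and then θ_{j+1} large compared with N_j, for 0 ≤ j < J. The requirements appear below. None of these constants depends on the strip.

*Choosing a scale.* The *traffic* of a vertex is the total weight of the paths containing it. A junction is *bad for j* if one of its vertices has traffic in (θ_j, θ_{j+1}]. Each junction is bad for at most w values of j. Fix j with at most w(m+1)/J bad junctions, and put N = N_j.

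Keep every N-th junction, choosing the offset so that at most w(m+1)/(JN) bad junctions are kept. The substrips between consecutive kept junctions are *zones*. Collect the zones into *groups* of M consecutive zones. A group is *good* if none of its M+1 kept junctions is bad. At most 4wMm/J + 2MN members of 𝒮 lie outside good groups.

We will show that each good group has error at most δ′MN, with factor 1−3ε. We may assume δ′MN ≥ 1. Lemma 4 then bounds the total error by

$$2c\delta' m+C(4wMm/J+2MN)\le\delta m+2CMN,$$

as required.

So fix a good group and the blend induced on it. From now on, hubs are the vertices of its M+1 kept junctions. Discard the paths that meet a hub of traffic at most θ_j. Their weight is at most 2(M+1)wθ_j. The other hubs, called *busy*, have traffic above θ_{j+1}.

*Small and large types.* In each zone choose s ∈ {CNΓⁱ : 0 ≤ i ≤ P} such that no pair of hubs has weight in (s, Γs]. Here Γ = 3κ/ε, and κ = 4hwα(P+1). A pair is *large* if its weight exceeds Γs. All other segments, including those ending at coloured leaves, are *small*.

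A zone has at most w(N+1) ≤ s coloured leaves, so its small segments have weight at most (P+1)s. Put C₁ = κCΓ^P. Then κs ≤ C₁N, and C₁ does not depend on M or N.

Let Y be any linkage of at most κs paths in the zone. By Lemmas 5 and 3, the zone contains paths with the ends of Y, together with

$$(1-2\varepsilon)x_\tau+\eta\lambda_\tau-3\kappa s\tag{1}$$

or more further paths for each pair τ of hubs, all edge-disjoint. For a large pair, (1) is at least (1−3ε)x_τ + ηλ_τ. It remains to choose the linkages Y so as to carry the small segments.

*Classes of hubs.* Delete the hubs that are not busy, and let λ′ denote edge-connectivity in what remains of a zone. Put T₀ = (M+3)C₁N/η. In each zone choose T ∈ {T₀Pⁱ : 0 ≤ i ≤ P} such that no pair of busy hubs has λ′ in (T, PT].

Two busy hubs of the zone are *tied* if their connectivity exceeds PT. This is an equivalence relation in each zone. The *classes* are the equivalence classes generated by these relations over the whole group.

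Every class meets an end bag of the group. Otherwise, each remaining path through one of its hubs leaves the class by a segment between untied hubs. Such segments have total weight at most MP·T₀P^P. We exclude this by choosing

$$\theta_{j+1}>2(M+1)w\theta_j+MT_0P^{P+1}.$$

There are therefore at most 2w classes.

By (1), every tied pair has at least MC₁N paths beyond those needed for large segments. This is at least the weight of all small segments in the group. Small segments can therefore be moved freely within a class.

*Using the excluded minor.* In each zone, apply (F4) to the equivalence classes A of tied hubs. At most PT edges leave U_A, so any two vertices of A are connected inside U_A. By minimality, U_A is connected. Taking the union of the sets U_A over each class gives pairwise disjoint connected subgraphs, one per class.

A *bridge* of a zone is either an edge between two sets U_A, or a component outside these sets together with its incident edges. If h bridges were adjacent to the same h classes, we would have a K_{h,h} minor, and hence a K_h minor. So at most h4^w bridges of the group are adjacent to h or more classes. In the zones containing them, discard the paths that have a small segment of the flow g. This loses weight at most h4^wC₁N.

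Let d be the vector of the remaining small segments of g in a zone, indexed by pairs of distinct classes.

**Claim.** *The zone has a random linkage of at most κs paths between hubs whose expected vector, viewed as capacities on the complete graph of classes, fractionally routes 10d.*

We may assume that every bridge of the zone is adjacent to fewer than h classes, since otherwise d = 0. By linear programming duality, it suffices to find, for each pseudometric ℓ on the classes, such a linkage whose vector y satisfies ⟨y,ℓ⟩ ≥ 10⟨d,ℓ⟩.

A segment passes from class to class by traversing bridges. Keep fewer than 2w of its traversals, forming a simple path in the graph of classes. Their total ℓ-length is at least the distance between the ends of the segment. Multiply all weights by α. The kept traversals now have congestion at most 1, total weight at most 2wαPs, and weighted length at least α⟨d,ℓ⟩.

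By (F3), each bridge has a 1-Lipschitz function φ on its classes that preserves a 1/α₀ fraction of the weighted length of its traversals. Orient these towards increasing φ. In each bridge separately, identify the attachment vertices of each class.

The traversals form a single-commodity flow in the disjoint union of the bridges, where a unit earns φ at its last vertex minus φ at its first. The total profit is at least 10⟨d,ℓ⟩. By integrality of minimum-cost flows, some integral flow of value at most ⌈2wαPs⌉ earns as much.

Decompose it into edge-disjoint paths and cut them at the class vertices. This gives at most κs traversals. Their total length is at least the profit, since φ is 1-Lipschitz. Extend them to hubs inside the sets U_A by (F4). This proves the claim.

*Averaging over the zones.* Independently in each zone, let Y be the small segments of Q with probability 9/10, and the linkage of the claim otherwise. Count the paths of all these linkages by pairs of classes or colours. The expected counts fractionally route all remaining small segments, without passing through a colour.

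Each zone contributes at most C₁N paths, so each count has standard deviation at most C₁N√M. Hence some choice has total shortfall at most (2w+t)²C₁N√M. Fix this choice and discard that much weight.

Now scale the remaining paths by 1−3ε and route them fractionally. Large segments use the paths given by (1). Small segments use the linkages Y between classes, and tied pairs within classes. Lemma 1 makes this routing integral, with a further loss of at most (M+1)(2w+t)². The total loss is at most

$$2(M+1)w\theta_j+h4^wC_1N+(2w+t)^2C_1N\sqrt M+(M+1)(2w+t)^2 .$$

We choose M so that the two middle terms sum to at most δ′MN/2, and N_j so that the other two do as well. □

### 4.3 Removing the dependence on the length

We now make the error independent of the length of the strip. The induction cuts a strip into maximal simpler intervals, a pattern familiar from factorization arguments for pathwidth such as [5].

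**Lemma 7.** *For every w, the class of all K_h-minor-free strips of width w is tame.*

*Proof.* We use induction on w. Strips of width 1 have no edges. Let w ≥ 2, and consider a blend without coloured leaves. It suffices to obtain the factor 1−2ε.

*Intervals.* Let D be a constant chosen below. A substrip is *splittable* if, after at most D of its edges are deleted, two different components each contain a path between its end bags. Such a path may be a single vertex. Each of the two paths meets every bag. The remaining graph is therefore a disjoint union of two strips of width w−1.

From left to right, repeatedly cut off a shortest substrip that has at least one step and is not splittable. If none exists, take the whole remainder. Call the resulting substrips *intervals*. Only the last can be splittable.

Each interval can be divided into at most 2D+2 substrips, each a single step or a disjoint union of two strips of width w−1. These form a tame class by induction. Lemma 6 gives every interval the error e = δ(2D+2) + β₁, where β₁ depends on δ but not on D. With η from Lemma 5, put

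$$\eta'=\eta/P,\qquad \theta=2P(e+1)/\eta',\qquad \Theta=8P\theta/\eta' .$$

Choosing first δ small and then D large, we ensure that Θ ≤ D.

*A network for each type.* Let σ be a type of the whole strip. In an interval, let x_τ^σ be the weight of the segments of type τ that come from paths of type σ. There are at most P types σ. By Lemma 5, we can give each σ its own

$$\big\lfloor\max\{0,\ (1-2\varepsilon)x^\sigma_\tau+\eta'\lambda_\tau-e\}\big\rfloor$$

paths for each pair τ, all edge-disjoint. Regard the paths given to σ as edges between hubs. By Menger's theorem, it suffices to show that every cut separating the two vertices of σ has capacity at least (1−2ε)x_σ minus a constant.

Fix such a cut, that is, a partition of the hubs into two sides. For an interval I, let Λ_I be the largest edge-connectivity in I between two of its hubs on opposite sides, or 0 if there are none. Call a segment *cut* if its ends are on opposite sides. Let c_I be the weight of the cut segments in I that come from σ. The capacity contributed by I is nonnegative, and is at least

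$$(1-2\varepsilon)c_I+\eta'\Lambda_I-P(e+1).\tag{2}$$

Among the intervals other than the last, call I *quiet* if Λ_I < θ, and *loud* if Λ_I ≥ Θ. If I is not quiet, then (2) is at least (1−2ε)c_I + η′Λ_I/2.

*Major sides.* A *crossing* of I is a segment joining its two end bags, or a vertex lying in both. Suppose I is neither loud nor last. We claim that one side contains no vertex common to both end bags, and contains crossing segments of weight at most pΛ_I, where p denotes the size of the left end bag.

Otherwise each side has a vertex in the left end bag that either is a crossing, or starts crossing segments of weight more than Λ_I. These two vertices are separated by at most Λ_I ≤ D edges. Since the congestion is at most 1, each keeps a crossing when these edges are deleted. Then I is splittable, a contradiction.

Choose such a side and call it *minor*; the other is *major*. Call a segment of I *irregular* if it is cut, or is a crossing on the minor side. Cut segments have weight at most PΛ_I, and p ≤ w ≤ P. So irregular segments have weight at most 2PΛ_I.

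*Runs.* Let L be the number of loud intervals. They divide the other intervals, the last excepted, into at most L+1 stretches. In each stretch with a quiet interval, the *run* extends from the first quiet interval to the last. We set aside two kinds of paths.

First, we set aside every path with an irregular segment in the first or last interval of a run. Their weight is at most 4Pθ(L+1).

Second, call a run *narrow* if its first and last intervals have different major sides. Two consecutive intervals of such a run have different major sides. A path meeting both end bags of the run has a subpath inside these two intervals that crosses both, and so has an irregular segment in one of them. These paths have weight at most 4PΘ.

Every path ends in the end bags of the strip. So a path meeting both end bags of some narrow run does so for the first or the last narrow run. We set all these paths aside, and their weight is at most 8PΘ.

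Consider a remaining path of type σ, and a maximal subpath of it inside a run. We claim that the two ends of this subpath are on the same side. This is clear if it uses only the first and last intervals of the run, where none of its segments is cut.

Otherwise, start at either end and follow the subpath until its first segment in another interval. This part has no cut segment, and it contains a crossing of the first or last interval. So that end lies on the major side of this interval. If the two ends were on different sides, the run would be narrow and the path would have been set aside.

The two vertices of σ are on different sides. Hence every remaining path of type σ has a cut segment outside the runs. No interval outside the runs is quiet. Summing (2) over these intervals, the cut has capacity at least

$$(1-2\varepsilon)x_\sigma-4P\theta(L+1)-8P\Theta+L\eta'\Theta/2-P(e+1).$$

Since η′Θ/2 = 4Pθ, the terms in L cancel, and the error is a constant. □

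### 4.4 Approximating MaxEDP and MaxIMF

**Theorem 2.** *For all p and h ≥ 3, the K_h-minor-free graphs whose blocks have pathwidth at most p have the rounding property with a factor α = O(log h) that does not depend on p.*

*Proof.* Take B, L and a blend as in the definition. Let G′ consist of B and all paths between vertices of B. Apart from isolated vertices, G′ is a union of blocks, and it contains the flow of the blend.

Once a path of Q meets G′, it stays in G′. Replace its initial part by a new leaf edge with the same colour. These initial parts are edge-disjoint and lie outside G′, so they can be restored afterwards.

The block forest of G′ has at most t leaves. List its blocks in depth-first order. At any point of the list, at most t vertices belong to both an earlier and a later block. Hence G′, with its new leaves, has pathwidth bounded in terms of p and t.

Add B to all bags. We obtain a strip of bounded width with a blend on it. Divide it into at most |L|+1 substrips so that every coloured leaf lies in a junction. Lemmas 7 and 6, with δ = ε, give the result. □

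Taking Q empty shows that, when the number of terminals is fixed, the pathwidth contributes only an additive loss.

**Corollary 1.** *In the graphs of Theorem 2, let d be the vector of a flow of congestion at most 1 between t terminals. Then d/(2α) − β is routable, where β depends only on p, h and t.*

**Theorem 3.** *For every fixed p and h ≥ 3,* MaxEDP *and* MaxIMF *have deterministic polynomial-time O(log h)-approximation algorithms in K_h-minor-free graphs whose blocks have pathwidth at most p. The constant in the ratio is absolute.*

*Proof.* These graphs have treewidth at most p, so Theorems 1 and 2 settle MaxEDP.

For MaxIMF, compute a basic optimal solution of the path relaxation. It uses at most |E| paths. If its value is at least 2|E|, rounding down loses at most half of it. Otherwise, reduce every capacity to at most 2|E|, which does not change the optimum, and replace each edge by parallel edges. This gives an equivalent instance of MaxEDP of polynomial size in the same class. □

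Graphs of treewidth p have no K_{p+2} minor, and planar graphs have no K₅ minor. Hence:

**Corollary 2.** *Fix p. In graphs whose blocks have pathwidth at most p, both problems can be approximated in polynomial time within O(log(p+2)). If the graphs are also planar, the ratio is an absolute constant.*

A graph of cyclomatic number γ has blocks of pathwidth O(γ+1). For fixed γ, the approximation ratio 2(γ+1) of [2] for MaxIMF thus improves to O(log(γ+2)).

## 5 An absolute constant in k-edge-outerplanar graphs

A plane graph is *k-edge-outerplanar* if k rounds of deleting the edges of the outer face leave no edge [2]. The algorithm of Section 3 applies to these graphs without the work of Section 4.

**Theorem 4.** *For every fixed k,* MaxEDP *with unit capacities has a polynomial-time approximation algorithm in k-edge-outerplanar graphs whose ratio is an absolute constant.*

*Proof.* These graphs are k-outerplanar [2], so their treewidth is at most 3k−1 [3]. A minimal cut of a plane graph contains at most two edges of the outer face. Each round of deletion therefore lowers the edge-connectivity of a pair of vertices by at most 2, so every pair has edge-connectivity at most 2k.

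Consider the class of all graphs satisfying these two bounds. It is closed under taking subgraphs and adding leaves. In a blend, the flow has weight at most 2k between any two vertices. So the linkage Q alone gives the rounding property, with α = 10 and β = 2k. Apply Theorem 1. □

## 6 Conclusion

For fixed pathwidth p, MaxEDP and MaxIMF can be approximated within O(log p), although their integrality gap is Ω(p). In planar graphs of fixed pathwidth, the ratio does not depend on p at all. The grid obstruction costs only an additive amount around each small separator, and exact computation handles the parts where that amount matters.

Several questions remain open. Do the same ratios hold for fixed treewidth, or for k-outerplanar graphs? By Theorem 1, it would suffice to prove the rounding property, but Lemmas 6 and 7 both use the linear order of the bags. Is the factor log h necessary? Can the running time be made fixed-parameter tractable in p? Finally, our algorithm counts paths, and we do not know how to extend it to nets with arbitrary profits.
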